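# Range of the basal cooperation level for win-stay-lose-shift with dynamic aspirations on networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** However well cheating pays, some cheaters earn less than their neighbors and try something else. For this reason, the win-stay-lose-shift rule in which players aspire to the mean payoff of their neighbors retains a basal level of cooperation as the temptation to defect tends to infinity. Simulations and mean-field theory have placed this level near $0.2$, with little sensitivity to the network. We ask which basal levels the rule can produce, and answer exactly for finite connected networks whose degrees tend to infinity with a bounded ratio. On regular networks the possible limits form the interval $[0,1/(2\sqrt2)]$. If the largest degree is at most $\Delta$ times the smallest, the upper endpoint becomes $\Delta/(2\sqrt{\Delta^2+1})$ for absolute payoffs and $\Delta/[2(\Delta+\sqrt2-1)]$ for normalized payoffs. The upper bounds follow from the master equation without any closure approximation, and explicit dense networks realize every value below them. On regular networks that approach the ceiling, content defectors make up a fraction $1-1/\sqrt2$ of the population and are almost never adjacent.

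## I. Introduction

The prisoner's dilemma is the standard setting for the conflict between individual and collective interest [1,2]. Two cooperators (C) earn more than two defectors (D), yet each player is tempted to exploit the other. When strategies spread by imitation, the outcome depends strongly on who interacts with whom. Cooperators can protect themselves in clusters [3] and benefit from heterogeneous degrees [4], and under weak selection their success can be computed on any network [5].

Innovative rules, which let a player adopt a strategy that nobody nearby is using, appear to be much less sensitive to the network. This has been observed for myopic best response [6]. It has also been established for stochastic versions of win-stay-lose-shift (WSLS) [7] with fixed aspirations: under weak selection, the condition for a strategy to prevail is the same on networks as in a well-mixed population [8,9]. Stronger selection has been treated by pair approximation and simulation [10].

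Aspirations may also follow the payoffs of others. For randomly matched populations with a common adaptive aspiration, Palomino and Vega-Redondo [11] gave conditions under which a positive fraction of the players, less than one half, cooperates in the long run. Amaral, Wardil, Perc and da Silva [12] introduced the network model studied here, in which each player aspires to the mean payoff of its own neighbors. They found a basal level of cooperation at large temptation, and their mean-field calculation for the square lattice gave the value $0.209$. Their simulations showed checkerboard-like patterns, and similar cooperation levels on square lattices and scale-free networks.

Our aim is to find how much of this basal level is fixed by the rule and how much by the network. We determine its exact range in the limit of large degrees with a bounded degree ratio. We know of no earlier upper bound for this model. Section II defines the model and the basal level. In Section III we derive the bound from the master equation and solve networks that show it to be sharp. Section IV discusses the results and their limits.

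## II. Mathematical model

Players occupy the $N\ge2$ nodes of a finite connected simple graph. Player $i$ has degree $d_i$. The smallest degree is $d$, and the largest is $d_{\max}\le\Delta d$. Regular networks correspond to $\Delta=1$. Each link carries the game

$$
\begin{array}{c|cc} & C & D\\ \hline C & 1 & S\\ D & T & 0\end{array}
$$

with $T\ge0$ and $S\in[-1,1]$.

Let $x_i=1$ for a cooperator and $x_i=0$ for a defector. We write $(Q\phi)_i$ for the mean of a quantity $\phi$ over the neighbors of $i$, so that $m=Qx$ is the local fraction of cooperators. The payoff is

$$
u_i=\lambda_i\{T(1-x_i)m_i+x_i[m_i+S(1-m_i)]\},
$$

where $\lambda_i=d_i$ for *absolute* payoffs and $\lambda_i=1$ for *normalized* payoffs.

### A. WSLS with dynamic aspiration

Following [12], a randomly chosen player switches strategy with probability

$$
p_i=\frac{1}{1+e^{-[(Qu)_i-u_i]/k}}, \tag{1}
$$

where $k>0$ is the noise. We use continuous time, with $p_i$ as the switching rate, which gives the same stationary distribution. If $L$ is the generator, the stationary master equation states that $\mathbb E[L\Psi]=0$ for every function $\Psi$ of the configuration.

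We need a plain and a degree-weighted stationary average,

$$
[\phi]=\frac1N\sum_i\mathbb E\phi_i,\qquad
\langle\phi\rangle=\frac{\sum_i d_i\,\mathbb E\phi_i}{\sum_i d_i}.
$$

The cooperation level is $\rho=[x]$. The weighted average satisfies $\langle\phi\,Q\phi'\rangle=\langle\phi'\,Q\phi\rangle$, and in particular $\langle Q\phi\rangle=\langle\phi\rangle$. Products are taken site by site, and $\phi_\pm=\max(\pm\phi,0)$.

### B. Basal cooperation level

Put

$$
\omega_i=\frac{\lambda_i}{\max_j\lambda_j},\qquad w=\omega(1-x)m .
$$

Then $\omega_0\le\omega_i\le1$, where $\omega_0=1/\Delta$ for absolute payoffs and $\omega_0=1$ for normalized payoffs.

As $T\to\infty$, the rate $p_i$ tends to $1$ if $w_i<(Qw)_i$ and to $0$ if $w_i>(Qw)_i$. In case of equality it is a number in $(0,1)$ that does not depend on $T$. A cooperator has $w_i=0$, so its limiting rate is always positive, and equals $1$ if it has a defecting neighbor.

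Full defection can therefore be reached from every configuration. The limiting chain has a unique stationary distribution, which is the limit of those at finite $T$. We call its cooperation level $\rho_\infty$ the *basal level* of the network.

## III. Results and discussion

Although the networks simulated in [12] behave alike, the basal level can vary over a whole interval. Let $\theta$ be the positive root of $\omega_0\theta^2+2\theta=\omega_0$, and define

$$
\rho^*(\Delta)=\frac{\Delta}{2(\Delta+\theta)}=
\begin{cases}
\dfrac{\Delta}{2\sqrt{\Delta^2+1}} & \text{for absolute payoffs},\\[3mm]
\dfrac{\Delta}{2(\Delta+\sqrt2-1)} & \text{for normalized payoffs}.
\end{cases} \tag{2}
$$

In both cases $\rho^*(1)=1/(2\sqrt2)\approx0.354$.

**Result 1.** *For every network as above, every $k>0$ and every $S\in[-1,1]$,*

$$
\frac1{d_{\max}+3}\le\rho_\infty\le\rho^*(\Delta)+7\sqrt{\Delta/d}. \tag{3}
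$$

*Complete graphs attain the lower bound.*

**Result 2.** *Fix $k>0$, $S$, $\Delta\ge1$ and the payoff convention. A number is the limit of $\rho_\infty$ along a sequence of connected networks with $d\to\infty$ and $d_{\max}\le\Delta d$ if and only if it lies in $[0,\rho^*(\Delta)]$.*

The same arguments give two statements about finite temptation.

**Result 3.** *(a) For normalized payoffs and fixed $k>0$, $S$ and $\Delta$, we have $\limsup\rho\le\rho^*(\Delta)$ whenever $T$ and $d$ both tend to infinity, at any relative speed.*

*(b) Fix $T>1$ and $S=0$. Start the noiseless rule ($k=0$, with rate $1/2$ at ties) from full defection. Every number in $[0,(1+\sigma)/(2+4\sigma)]$, where $\sigma=\sqrt{(T-1)/(2T)}$, is a limit of long-run mean cooperation levels on connected regular networks.*

We first bound $\rho$ up to error terms and then estimate those terms. After that we construct the networks and describe the states near the ceiling.

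### A. Master equation

Define

$$
r=(1-x)p,\qquad g=(1-x)(1-p),\qquad f=x(1-p).
$$

These measure discontent defectors, content defectors and content cooperators, respectively. We have $x+r+g=1$ and $Lx=r-x+f$, so

$$
\mathbb E r_i=\mathbb E x_i-\mathbb E f_i. \tag{4}
$$

The lower bound in (3) follows at once. If $i$ and all its neighbors defect, then $u_i=0\le(Qu)_i$ and $r_i\ge1/2$. Hence

$$
2\,\mathbb Ex_i\ge2\,\mathbb Er_i\ge1-\mathbb Ex_i-\sum_{j\sim i}\mathbb Ex_j .
$$

Summing over $i$ gives $(d_{\max}+3)\rho\ge1$, for finite or infinite $T$.

For the upper bound, write

$$
R=\langle r\rangle,\quad G=\langle g\rangle,\quad M=\langle rm\rangle,\quad
\varepsilon=\langle(m-\tfrac12)_+\rangle .
$$

Let $\kappa$ be a constant such that $p\,(w-Qw)_+\le\kappa$ at every site and in every configuration. At $T=\infty$ we take $\kappa=0$. We derive two opposing constraints on $M$.

The first says that, when cooperation is common, discontent defectors must have many cooperating neighbors. Apply the master equation to $x_ix_j$ and sum over links. This gives $\langle m(r-x+f)\rangle=0$, and therefore

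$$
\langle x\rangle=\langle m(x+r+g)\rangle=2M+\langle fm\rangle+\langle gm\rangle .
$$

Using (4) and $m\le1$, we obtain

$$
R\le2M+\langle gm\rangle\le2M+G/2+\varepsilon . \tag{5}
$$

The second says that defectors with too many cooperating neighbors cannot be discontent. Put

$$
y=1-2\omega m,\qquad b=\max\{\,y,\ m+Q((1-x)y_+)\,\}.
$$

Both entries of the maximum are at most $1$, and $b\ge\max(1-2m,m)$. Thus $1/3\le b\le1$ and $m\le b$. At a defector,

$$
2(w-Qw)=m+Q((1-x)y)-y,
$$

so there $0\le b-y\le2(w-Qw)_++Q((1-x)y_-)$. Moreover $y_-\le2(m-\frac12)_+$, and $Qr\le1-m\le1/2$ wherever $y_->0$. It follows that

$$
\xi:=\langle r(b-y)\rangle\le2\kappa+\langle y_-\,Qr\rangle\le2\kappa+\varepsilon. \tag{6}
$$

Since $1-x=r+g$, the definition of $b$ gives

$$
b\ge m+Q(rb)-Q(r(b-y))+Q(gy_+).
$$

We multiply by $r/b$ and average, which is the device behind Barta's eigenvalue inequality [13]. The inequality $b_i/b_j+b_j/b_i\ge2$ on each link yields $\langle(r/b)Q(rb)\rangle\ge\langle rQr\rangle$. With $1\le1/b\le3$ we get

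$$
R\ge\langle rm/b\rangle+\langle rQr\rangle-3\xi+\langle gy_+Qr\rangle .
$$

On the other hand, $R=\langle rQ(x+r+g)\rangle=M+\langle rQr\rangle+\langle gQr\rangle$. The unknown correlation $\langle rQr\rangle$ cancels, leaving

$$
\langle rm(1-b)/b\rangle\le\langle g(1-y_+)Qr\rangle+3\xi .
$$

On the left we use $1-b=2\omega m-(b-y)$ and $m\le b$. On the right we use $1-y_+\le2m$ and $mQr\le m(1-m)\le1/4$. The result is

$$
2\omega_0\langle rm^2/b\rangle\le2\langle gm\,Qr\rangle+4\xi\le G/2+4\xi. \tag{7}
$$

To combine the constraints, set $\gamma=G/2+\varepsilon+4\xi$ and $R'=R+\xi$. By the Cauchy–Schwarz inequality,

$$
M^2\le\langle rm^2/b\rangle\langle rb\rangle\le\langle rm^2/b\rangle\,(R'-2\omega_0M). \tag{8}
$$

Together with (7) this gives $2\omega_0M^2\le\gamma(R'-2\omega_0M)$, or equivalently

$$
\omega_0\{(2M+\gamma)^2-\gamma^2\}\le2\gamma R'.
$$

By (5), $2M+\gamma\ge R'$. Hence $\omega_0\gamma^2+2\gamma R'\ge\omega_0R'^2$, which means $\gamma\ge\theta R'$. Using (6),

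$$
\theta R\le G/2+5\varepsilon+8\kappa .
$$

Now multiply by $\sum_i d_i/(Nd_{\max})\le1$. Since $1/\Delta\le d_i/d_{\max}\le1$, we find $\theta[r]/\Delta\le[g]/2+5\varepsilon+8\kappa$. Equation (4) gives $\rho=[r]+[f]$ and $[g]\le1-2[r]$. Therefore

$$
\rho\le\rho^*(\Delta)+5\varepsilon+8\kappa+[f]. \tag{9}
$$

The error $\varepsilon$ is itself controlled by $f$. Let $\zeta=(m-\frac12)_+\le\frac12$. The variable $m_i$ makes jumps of size $1/d_i$ at total rate at most $d_i$, and $Lm\le1-2m+Qf$. Thus

$$
L\zeta^2\le2\zeta\,Lm+1/d\le-4\zeta^2+Qf+1/d .
$$

Averaging gives

$$
4\varepsilon^2\le4\langle\zeta^2\rangle\le\langle f\rangle+1/d. \tag{10}
$$

### B. Content cooperators

It remains to show that content cooperators are rare. Consider first $T=\infty$. A defector can switch only if $m_i/\Delta\le w_i\le(Qw)_i\le1-m_i$. It then has at least $\nu_0=d/(1+\Delta)$ defecting neighbors. In particular, full cooperation cannot be entered and has stationary probability zero.

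Fix a player $i$. Let $\ell$ be its distance to the nearest defector, and let $\nu$ be the number of defectors at that distance. The distance increases only when $\nu=1$ and that defector switches. It then increases by exactly one, and the new value of $\nu$ is at least $\nu_0$. If $\ell\ge1$, some cooperator at distance $\ell-1$ has a defecting neighbor. It switches at rate $1$, which lowers $\ell$ by one and sets $\nu=1$.

For $s\ge1$ define

$$
\Psi_s=\begin{cases}0&\text{if }\ell<s,\\ 1/(1+\nu)&\text{if }\ell=s,\\ 1&\text{if }\ell>s.\end{cases}
$$

Switches to defection never increase $\Psi_s$. When $\ell=s$,

$$
L\Psi_s\le\nu\Big(\frac1\nu-\frac1{1+\nu}\Big)-\frac1{1+\nu}=0 .
$$

When $\ell=s+1$ we have $L\Psi_s\le-1/2$, and when $\ell=s-1$ we have $L\Psi_s\le1/\nu_0$. In all other cases $L\Psi_s\le0$. The master equation gives

$$
\Pr(\ell=s+1)\le\frac2{\nu_0}\Pr(\ell=s-1).
$$

Since $f_i=0$ unless $\ell\ge2$, summing over $s$ yields $\mathbb Ef_i\le2/\nu_0\le4\Delta/d$.

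By (10), the error in (9) is now at most $\frac52\sqrt{5\Delta/d}+4\Delta/d$. This is less than $7\sqrt{\Delta/d}$ if $\Delta/d\le1/49$, and otherwise the upper bound in (3) is trivial. This proves (3).

Next let $T$ be finite and the payoffs normalized. Then $Qu-u$ differs from $T(Qw-w)$ by at most $2$. For $t\ge0$ we have $t/(1+e^{(Tt-2)/k})\le(2+k)/T$. So we may take $\kappa=(2+k)/T$, and also $f\,Qw\le\kappa$. Every cooperator switches at rate at least $p_0=1/(1+e^{2/k})$.

Write $\delta=1-m$. Since $Qf\le m$,

$$
\langle f\delta\rangle^2=\langle(1-x)Qf\rangle^2\le\langle(1-x)(Qf)^2\rangle\le\langle wQf\rangle=\langle fQw\rangle\le\kappa. \tag{11}
$$

This handles cooperators for which $\delta$ is not small. For the others, put $\eta=\max(1/d,\kappa^{1/4})$, assume $\eta<1/2$, and apply the master equation to $x_i\psi_i$, where

$$
\psi=\ln\frac{1+\eta}{\delta+\eta}.
$$

If $i$ cooperates, each of its $\delta_id_i$ defecting neighbors raises $\psi_i$ by at most $1/(\delta_id_i)$ on switching. Hence $L(x_i\psi_i)\le1-p_0\psi_i$.

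If $i$ defects, then $L(x_i\psi_i)=p_i\psi_i\le2$. Indeed, $\psi_i\le\ln4$ when $\delta_i\ge1/4$. When $\delta_i<1/4$, we have $w_i-(Qw)_i>1/2$, so $p_i\le2\kappa\le2\eta$, while $\psi_i\le1/\eta$.

It follows that $p_0\langle x\psi\rangle\le2$. Using this for $\delta\le\eta$ and (11) for $\delta>\eta$, we obtain

$$
\langle f\rangle\le\frac{2}{p_0\ln(1/(2\eta))}+\eta .
$$

The right side tends to zero as $T,d\to\infty$, and $[f]\le\Delta\langle f\rangle$. Equations (9) and (10) give Result 3(a).

### C. Solvable networks

The simplest solvable case at $T=\infty$ is the complete multipartite graph with $s\ge2$ groups of $h$ players. Suppose that there are cooperators and that all of them belong to one group. Its members have $w=0$ and switch at rate $1$. All other players have the same positive value of $w$ and never switch. Under full defection everyone switches at rate $1/2$. Detailed balance then gives weight $2$ to full defection and weight $1$ to each nonempty subset of a single group. Thus

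$$
\rho_\infty=\frac{2^{h-1}}{s(2^h-1)+2}. \tag{12}
$$

For $h=1$ this is $1/(d+3)$, which completes Result 1. Already at degree four, the complete graph, the octahedron and the complete bipartite graph have the different basal levels $1/7$, $2/11$ and $1/4$.

To go beyond $1/4$, the discontent players need links among themselves. We use the classical net graphs [14]. Let $n$ be the square of a prime and choose $t\le\sqrt n$ directions in the affine plane over the field with $\sqrt n$ elements. Join two points when the line through them has a chosen direction. The resulting graph $F$ has degree $zn=t(\sqrt n-1)$, and $z$ can be made to converge to any number in $(0,1)$. The nontrivial additive characters are eigenvectors of its adjacency matrix $A$, with eigenvalues $\sqrt n-t$ or $-t$. Hence, for every vector $v$,

$$
\Big\|Av-z\Big(\sum_iv_i\Big)\mathbf 1\Big\|_2\le\sqrt n\,\|v\|_2. \tag{13}
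$$

Place $F$ on a set $U$, and join every node of $U$ to every node of a second set $H$ of size $h$. We use two choices.

* **Network I.** There are no links inside $H$, and $h=\lceil n/\Delta\rceil-zn$, with $\lim z<1/\Delta$. The degrees are $d=\lceil n/\Delta\rceil$ in $U$ and $n$ in $H$.
* **Network II.** The set $H$ carries a second copy of $F$. The network is regular, with $h=n$ and $d=(1+z)n$.

In both cases let $q=zn/d$ be the fraction of internal neighbors of a player in $U$.

We treat Results 2 and 3(b) together. For the first put $\tau=1$. For the second put $\tau=1-1/T$ and $\Delta=1$. In either case players compare the scaled payoffs $\lambda_i(1-\tau x_i)m_i$. They switch at rate $1$ if strictly below the mean of their neighbors, and at rate $0$ if strictly above it.

Suppose that there are $j\ge1$ cooperators, all in $U$. Then nobody in $H$ switches. For absolute payoffs, and hence on regular networks, this is because a player in $H$ earns the largest possible amount $j$, while its cooperating neighbors earn less. For normalized payoffs on network I, it earns $j/n$, while the mean over $U$ is at most $zj/d<j/n$.

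Likewise, nobody in $U$ switches if there are cooperators and all are in $H$. For network II this follows by symmetry. In network I the players of $U$ then earn the same positive amount, while those of $H$ earn zero and switch at rate $1$.

The configurations with cooperators on at most one side thus form a closed set containing full defection. It suffices to study an arbitrary stationary distribution on this set. Let $\pi_j$ be the probability of having exactly $j$ cooperators, all in $U$.

For such a configuration with $j\ge1$, define $a=j/n$ and the vectors $c=Ax$ and $v=(1-\tau x)c$ on $U$. The difference between aspiration and payoff for $i\in U$ has the sign of $\Gamma_i+\tau x_ic_i/j$, where

$$
\Gamma_i=\frac{(Av)_i}{jd}+\mu(1-q)-\frac{c_i}{j}\le1 .
$$

Here $\mu=d/n$ for normalized payoffs on network I, and $\mu=1$ otherwise.

The numbers $c_i/j$ have mean $z$ over $U$, and by (13) their variance is at most $1/j$. Consequently $\sum_ix_ic_i=zj^2+O(j\sqrt n)$, and

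$$
\sum_iv_i=znj(1-\tau a)+O(j\sqrt n).
$$

Apply (13) again, with $\|v\|_2\le j\sqrt n$. The mean square deviation of $(Av)_i/(jd)$ from $zq(1-\tau a)$ is then $O(1/n)$. Define

$$
\Gamma(a)=zq(1-\tau a)+\mu(1-q)-z. \tag{14}
$$

Uniformly over these configurations, the $\Gamma_i$ have mean $\Gamma(a)+O(n^{-1/2})$ and mean square deviation $O(1/j)$ from $\Gamma(a)$.

Let $a_0$ be the limit as $n\to\infty$ of the zero of the decreasing linear function $\Gamma$. Assume $a_0>0$ and put $a^*=\min(a_0,1/2)$. Fix a small $\eta>0$. There is a constant $J$ such that, for large $n$, the total switching rates in $U$ obey the following bounds.

1. For $j<J$, cooperators are gained at a rate of at least a positive constant times $n$. For $j=0$ the rate is $n/2$. For $j\ge1$, the $\Gamma_i$ are at most $1$ and their mean is positive and bounded away from zero.
2. For $J\le j\le(a^*-\eta)n$, they are gained at rate at least $(1-\eta)(n-j)$, by Chebyshev's inequality.
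3. They are always gained at rate at most $n-j$. For $j\ge(a_0+\eta)n$ the rate is $O(1)$, again by Chebyshev's inequality.
4. They are always lost at rate at most $j$. For $j\ge\eta n$ the rate is $j-O(1)$. Here we apply Chebyshev's inequality to $\Gamma_i+\tau c_i/j$ and use $\Gamma(a)+\tau z\ge\Gamma(0)>0$.

In a stationary state, the probability flux from $j$ to $j+1$ equals the reverse flux. The bounds therefore show that $\pi_j$ grows at least geometrically up to $(a^*-\eta)n$ and decays at least geometrically beyond $(a^*+\eta)n$. The total weight of the values of $j$ with $|j/n-a^*|>2\eta$ tends to zero. From now on $z$ and $q$ denote their limiting values.

In network II the same conclusion holds on the side $H$, and (14) gives $a_0=(1-z)/(\tau z^2)$. Hence

$$
\rho\to\min\Big\{\frac14,\ \frac{1-z}{2\tau z^2}\Big\}, \tag{15}
$$

which takes every value in $(0,1/4]$.

In network I, suppose that $a_0>1/2$. The flux relations with bounds 1, 2 and 4 give

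$$
\pi_j\ge\text{const}\cdot(1-\eta)^j\binom nj\pi_0\qquad\text{for }j\le(\tfrac12-\eta)n .
$$

Since $\eta$ is arbitrary, $\pi_0\le2^{-n+o(n)}$. The flux relations on the other side show that $H$ contains cooperators with probability exactly $\pi_0(2^h-1)/2$. This tends to zero, because $h/n\to(1-q)/\Delta<1$. In the limit, half of $U$ cooperates and all of $H$ defects, so

$$
\rho\to\frac{\Delta}{2(\Delta+1-q)}. \tag{16}
$$

With $z=q/\Delta$, the condition $a_0>1/2$ reads

$$
q^2(1-\tau/2)-q+(1-q)/\omega_0>0. \tag{17}
$$

For $\tau=1$ this is exactly $1-q>\theta$. Thus (16) takes every value strictly between $\Delta/[2(\Delta+1)]$ and $\rho^*(\Delta)$. Using all degree ratios in $[1,\Delta]$ covers $(1/4,\rho^*(\Delta))$, and (15) covers $(0,1/4]$. The set of limits is closed, and Result 1 excludes larger values. This proves Result 2.

For $\tau=1-1/T$ and $\Delta=1$, condition (17) becomes $q<1/(1+\sigma)$. Equations (15) and (16) then give Result 3(b). At $T=2$, for example, all levels from $0$ to $3/8$ occur as limits.

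### D. Structure near the ceiling

In the optimal regular version of network I, the content defectors are never adjacent, and about half of their neighbors cooperate. This arrangement is asymptotically necessary.

Take any sequence of regular networks with $d\to\infty$ and $\rho_\infty\to1/(2\sqrt2)$. Then $\varepsilon$, $\xi$ and $\langle f\rangle$ tend to zero, and $G\to1-1/\sqrt2$. Equations (5) and (8) give

$$
2\langle rm^2/b\rangle\ge\frac{(R'-\gamma)^2}{2\gamma}=\frac G2+o(1).
$$

Both inequalities in (7) are therefore asymptotically equalities. Since $Qr=1-m-Qg$,

$$
\langle g(m-\tfrac12)^2\rangle+\langle gm\,Qg\rangle=\frac G4-\langle gm\,Qr\rangle\to0 .
$$

Both terms on the left are nonnegative, so each tends to zero, and hence so does $\langle gQg\rangle$. Content defectors thus form a fraction $1-1/\sqrt2$ of the population, typically see half of their neighbors cooperate, and almost never meet one another.

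## IV. Conclusions

We have determined the range of the basal cooperation level of WSLS with local average aspirations, for finite connected networks of large degree and bounded degree ratio. The rule guarantees some cooperation on every network, but the guaranteed amount vanishes as the degree grows. What survives in this limit is a ceiling, which equals $1/(2\sqrt2)$ on regular networks, and every lower value is realized by a suitable topology. Degree heterogeneity raises the ceiling toward $1/2$. The remaining gap is of order $\Delta^{-2}$ for absolute payoffs and $\Delta^{-1}$ for normalized payoffs.

The ceiling has a simple origin. At large temptation cooperation comes from discontent players, who alternate between the two strategies. They stay discontent only because of richer neighbors, and those neighbors keep defecting. The bipartite arrangement, which idealizes the checkerboard, spends half of the population on the richer role and gives $1/4$. Links among the discontent players let fewer defectors fill that role, until the discontent players earn so much from one another that they stop switching.

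The error term in (3) makes the upper bound uninformative at small degrees, and the networks that attain the ceiling are dense. Our results are therefore compatible with the weak dependence on topology seen in the simulations of [12]. We have not determined the ceiling at a fixed finite temptation, or whether $\rho_\infty\le1/(2\sqrt2)$ holds on regular networks of every degree.

## References

[1] R. Axelrod, *The Evolution of Cooperation* (Basic Books, New York, 1984).

[2] G. Szabó and G. Fáth, Phys. Rep. **446**, 97 (2007).

[3] M. A. Nowak and R. M. May, Nature **359**, 826 (1992).

[4] F. C. Santos and J. M. Pacheco, Phys. Rev. Lett. **95**, 098104 (2005).

[5] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, and M. A. Nowak, Nature **544**, 227 (2017).

[6] C. P. Roca, J. A. Cuesta, and A. Sánchez, Eur. Phys. J. B **71**, 587 (2009).

[7] M. A. Nowak and K. Sigmund, Nature **364**, 56 (1993).

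[8] J. Du, B. Wu, and L. Wang, Sci. Rep. **5**, 8014 (2015).

[9] L. Zhou, B. Wu, J. Du, and L. Wang, *Aspiration dynamics generate robust predictions in structured populations*, arXiv:1810.00387.

[10] L. Zhou, B. Wu, V. V. Vasconcelos, and L. Wang, *Simple property of heterogeneous aspiration dynamics: Beyond weak selection*, arXiv:1809.01967.

[11] F. Palomino and F. Vega-Redondo, Int. J. Game Theory **28**, 465 (1999).

[12] M. A. Amaral, L. Wardil, M. Perc, and J. K. L. da Silva, *Stochastic win-stay-lose-shift strategy with dynamic aspirations in evolutionary social dilemmas*, Phys. Rev. E **94**, 032317 (2016), arXiv:1609.07118.

[13] J. Barta, C. R. Acad. Sci. Paris **204**, 472 (1937).

[14] R. C. Bose, Pacific J. Math. **13**, 389 (1963).
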